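\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ep}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mZ}{\mathcal{Z}}
\newcommand{\bPM}{\widehat\beta_{\mathrm{PM}}}
\newcommand{\fPM}{\widehat f_{\mathrm{PM}}}
\newcommand{\fMA}{\widehat f_{\mathrm{MA}}}
\newcommand{\av}[1]{\langle #1\rangle}
\allowdisplaybreaks

\title{Averaging Weights Instead of Predictions\\
in Overparameterized Bayesian Nonlinear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

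\begin{document}

\begin{abstract}
A common way to predict with a Bayesian single-neuron model is to insert the
posterior mean of the weights into the activation. Contraction theory controls a
different predictor, the posterior mean of the regression function. We show that,
for every monotone Lipschitz activation, every design and every prior on a ball,
the in-sample risk of the first predictor is at most $1+\delta$ times that of the
second, plus the effective dimension divided by the sample size, up to logarithms.
Neither identifiability nor log-concavity is needed. The plug-in predictor of the
effective-spectra prior therefore inherits the mean-square contraction rate of its
posterior. This does not follow from contraction alone: we construct a sparse prior
for a ReLU neuron whose posterior has squared error $(\log p)/n$ and whose plug-in
predictor has squared error $\{(\log p)/n\}^{2/3}$, the worst possible exponent.
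For every non-monotone Lipschitz activation, the plug-in predictor can be
inconsistent. The proof combines Stein's identity with the sparsification of
subspaces of $\ell_1$.
\end{abstract}

\maketitle

\section{Introduction}

Regression with more coefficients than observations is possible without sparsity
when the spectrum of the covariates decays. Wakayama and Imaizumi \cite{WI} built a
prior from the leading empirical eigenvectors to exploit this fact. Wakayama
\cite{W} carried it to generalized linear and single-neuron models, in which the
regression function is $g(x^\top\beta)$ for a Lipschitz activation $g$.

Once $g$ is nonlinear, a posterior can be averaged in two ways:
\[
 g\bigl(x^\top\Ep[\beta\mid\mD]\bigr)
 \qquad\text{or}\qquad
 \Ep\bigl[g(x^\top\beta)\mid\mD\bigr].
\]
The first is again a single neuron, and it is the point predictor proposed in
\cite[\S3.2.2]{W}. Its consistency is argued there from convexity, without a rate.
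However, the prediction error is convex in the regression function and need not be
convex in $\beta$. Jensen's inequality thus protects only the second predictor.
The difficulty is visible for the ReLU. A posterior draw with a very negative value
of $x^\top\beta$ makes the same prediction as a draw with $x^\top\beta=0$, but it
pulls much harder on the posterior mean.

This paper asks whether averaging the weights costs anything in the rate of
convergence. The answer has three parts.
\begin{itemize}
\item For monotone $g$, averaging the weights is as good as averaging the
predictions, up to a remainder determined by the spectrum
(Theorem~\ref{thm:main}). This holds for every prior on a ball. For the
effective-spectra prior of rank $k$ the remainder is $O(k\log^5n/n)$, which is
negligible under the condition that \cite{W} imposes on $k$
(Theorem~\ref{thm:pop} and Corollary~\ref{cor:es}). There is a version for binary
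responses (Theorem~\ref{thm:bin}).
\item Without spectral structure, a posterior mean squared error $\varepsilon^2$
guarantees only $\varepsilon^{4/3}$ for the plug-in predictor. An exact posterior
under a sparse prior suffers this full loss (Theorem~\ref{thm:sparse}).
\item Monotonicity is necessary. For every other Lipschitz activation, the plug-in
predictor of the effective-spectra prior can be inconsistent while the posterior
contracts at the parametric rate (Theorem~\ref{thm:nonmono}).
\end{itemize}

\subsection{Related work}
Posterior means inherit contraction when the loss is convex in the averaged
quantity \cite{GV}. Beyond that case, the closest results use one of two
hypotheses. The first is a stability estimate that converts prediction error into
parameter error, as in nonlinear inverse problems \cite{MNP}. For a neuron, such
estimates come from a lower bound on $g'$ or from well-spread covariates \cite{YS}.
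They fail for the ReLU under general designs. The second hypothesis is
log-concavity. Every halfspace containing the mean of a log-concave law has mass at
least $1/e$, and Gilad-Bachrach, Navot and Tishby \cite{GNT} used this to analyze
the Bayes point classifier of \cite{HGC}. The posterior of a ReLU neuron is in
general not log-concave, even under a Gaussian prior. Our results need neither
hypothesis, and we know of no earlier rate-preserving bound without them.

In deep learning, weight averages have been compared with ensembles through Taylor
expansions \cite{Izm,Wor}, and \cite{RK} studies interpolation between the
posterior means of wide networks. S\'aenz and Sur \cite{SS} describe posterior
marginals of high-dimensional generalized linear models in a regime where the
posterior does not contract.

Several ideas in the proof are borrowed. Stein's identity is the standard tool for
exponentially weighted averages of predictions \cite{LB,DT}. That a random field
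breaks ties in a Gibbs measure is familiar in statistical mechanics \cite{AW,Cha}.
We also use $\ell_1$ sparsification \cite{Tal,CP}, the entropy bound of \cite{MV},
random projections as in \cite{AV}, and offset symmetrization \cite{LRS}. The new
step is the test function in Stein's identity, together with the bound on its
complexity.

\subsection{Organization}
Section~\ref{sec:model} defines the model and the two predictors.
Section~\ref{sec:main} states the main results, and Section~\ref{sec:bin} extends
them to binary responses. Section~\ref{sec:sharp} shows which hypotheses are
needed, and Section~\ref{sec:disc} concludes. Proofs are in the appendices.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $\|v\|_A^2=v^\top Av$, and
$t_+=\max(t,0)$. For a function $f$, put $\|f\|_n^2=n^{-1}\sum_i f(x_i)^2$ and
$\|f\|_{P_X}^2=\int f^2\,dP_X$. The covering number of $\mathcal A$ at radius $t$
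is $\mN(t,\mathcal A,\cdot)$, and the metric is Euclidean when omitted. The
orthogonal projector onto $S$ is $P_S$. Constants $C$ are absolute unless they
carry a subscript, and may change between occurrences.

\section{Single-Neuron Regression Model}\label{sec:model}

\subsection{Setting}
The data $\mD$ consist of two independent parts. The part $\mD_1$ is used only to
choose the prior, and expectations are conditional on it. The part $\mD_2$ consists
of $n$ pairs $(x_i,Y_i)\in\R^p\times\R$ with
\begin{equation}\label{eq:model}
 Y_i=f^*(x_i)+\xi_i,
\end{equation}
where $\xi\sim N(0,I_n)$ is independent of the covariates. There is no restriction
on $p$. We fit the functions $f_\beta(x)=g(x^\top\beta)$. Any known noise variance
and any Lipschitz constant of $g$ can be reduced to one by rescaling.

\subsection{Method}
Let $S\subset\R^p$ be a subspace, and let $\Pi$ be any prior on
\[
 \Theta=\{\beta\in S:\|\beta\|\le R\}.
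\]
The posterior $\Pi(d\beta\mid\mD)$ is proportional to
$\exp\{-\frac12\sum_i(Y_i-f_\beta(x_i))^2\}\,\Pi(d\beta)$.

\begin{definition}[Effective-spectra prior \cite{WI,W}]\label{def:es}
Let $\widehat\Sigma_{1:k}$ be the rank-$k$ spectral truncation of the sample
covariance matrix of $\mD_1$, and let $S$ be its range. The effective-spectra prior
has density proportional to $\exp(-\beta^\top\widehat\Sigma_{1:k}^\dagger\beta)$ on
$\Theta$.
\end{definition}

The displayed density in \cite{W} is normalized over the whole ball of $\R^p$. That
version is the case $S=\R^p$, to which Theorems~\ref{thm:main}--\ref{thm:bin} also
apply.

\begin{definition}[Plug-in and model-averaged predictors]
\[
 \bPM=\int\beta\,\Pi(d\beta\mid\mD),\qquad
 \fPM=f_{\bPM},\qquad
 \fMA=\int f_\beta\,\Pi(d\beta\mid\mD).
\]
\end{definition}

For a positive semidefinite matrix $\Gamma$ with eigenvalues
$\gamma_1\ge\gamma_2\ge\cdots$, define
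\begin{equation}\label{eq:rn}
 r_n(\Gamma)=\min_{q\ge0}\Bigl\{\frac{q+1}{n}
   +R\Bigl(\frac1n\sum_{j>q}\gamma_j\Bigr)^{1/2}\Bigr\}.
\end{equation}
This is the usual complexity of linear regression over a ball \cite{BBM}. It is at
most $(\operatorname{rank}\Gamma+1)/n$. If $R$ is fixed and
$\gamma_j\asymp j^{-\alpha}$ with $\alpha>1$, it has order
$n^{-\alpha/(\alpha+1)}$.

\section{Main Results}\label{sec:main}

\subsection{Assumptions}
\begin{assumption}\label{ass:g}
The activation $g$ is monotone and $1$-Lipschitz.
\end{assumption}
The ReLU, softplus and tanh activations qualify, and $g$ may have any number of
flat pieces. The second assumption is needed only for prediction at new covariates.

\begin{assumption}\label{ass:x}
The $x_i$ are independent copies of $X$, where $\Pr(\|X\|>Kt)\le2e^{-t}$ for all
$t>0$ and $KR\ge1$. Moreover, $f^*=f_{\beta^*}$ with $\|\beta^*\|\le R$.
\end{assumption}
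Put $\Sigma=\Ep XX^\top$. By Borell's lemma, every log-concave $X$ satisfies the
tail condition with $K$ of order $(\operatorname{tr}\Sigma)^{1/2}$. We do not
require $\beta^*\in S$.

\subsection{Risk of the Posterior Mean}
\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{ass:g} holds. Fix any $x_1,\dots,x_n$, any $f^*$ and any
prior on $\Theta$. Put $\Gamma_n=n^{-1}\sum_iP_Sx_ix_i^\top P_S$ and
\[
 B=\max\bigl\{1,\ R\max_i\|x_i\|,\ \max_i|f^*(x_i)-g(0)|\bigr\}.
\]
Then, for every $\delta\in(0,1]$,
\[
 \Ep\|\fPM-f^*\|_n^2\le(1+\delta)\,\Ep\|\fMA-f^*\|_n^2
   +C_\delta\,r_n(\Gamma_n)\log^5(3nB).
\]
\end{theorem}

The constant $C_\delta$ does not depend on the activation, the prior or the design.
The model may be misspecified and the posterior multimodal.

The proof rests on one inequality. For nondecreasing $g$ and any threshold $c$ that
the posterior of $x_i^\top\beta$ can exceed,
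\begin{equation}\label{eq:idea}
 \frac{\partial}{\partial Y_i}\log\Ep\bigl[(x_i^\top\beta-c)_+\mid\mD\bigr]
 \ \ge\ g(c)-\fMA(x_i).
\end{equation}
So wherever the plug-in predictor overshoots the model average, this logarithm
responds to $Y_i$ for a suitable $c\le x_i^\top\bPM$. Stein's identity then makes
it correlated with the noise. For such $c$, the expectation in \eqref{eq:idea}
agrees with a seminorm of $(x_i,c)$ that embeds in $L_1$. Logarithms of such
seminorms on $\R^d$ form an infinite-dimensional family. Nevertheless, we show that
they fit noise no better than a model with $d$ parameters, up to logarithmic
factors. This limits the overshoot.

\subsubsection{Prediction at new covariates}
\begin{theorem}\label{thm:pop}
Suppose Assumptions~\ref{ass:g} and \ref{ass:x} hold, and put
\[
 \varrho_n=(KR)^2\,r_n(P_S\Sigma P_S)\log^5(3nKR).
\]
For every prior on $\Theta$ and every $\delta\in(0,1]$,
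\[
 \Ep\|\fPM-f^*\|_{P_X}^2\le(1+\delta)\,
 \Ep\int\|f_\beta-f^*\|_{P_X}^2\,\Pi(d\beta\mid\mD)+C_\delta\varrho_n .
\]
\end{theorem}

\subsubsection{Rate under a prior mass condition}
\begin{corollary}\label{cor:es}
If in addition
$\Pi(\|\beta-\beta^*\|_\Sigma\le\varepsilon_n)\ge\exp(-c\,n\varepsilon_n^2)$, then
\[
 \Ep\|\fPM-f^*\|_{P_X}^2\le C\{(1+c)\varepsilon_n^2+\varrho_n\}.
\]
\end{corollary}

This is the prior mass condition used in \cite[Appendix A]{W}. For the prior of
Definition~\ref{def:es} and bounded $KR$, we have $\varrho_n=O(k\log^5n/n)$.
Assumption~2(iv) of \cite{W} requires $n\varepsilon_n^2$ to exceed $k$ by every
power of $\log n$. In that case $\varrho_n=o(\varepsilon_n^2)$, and the plug-in
predictor converges at the rate $\varepsilon_n$ with no logarithmic loss.

\section{Extension to Binary Responses}\label{sec:bin}

The argument also works for discrete responses whose variance is bounded away from
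zero.

\begin{theorem}\label{thm:bin}
Suppose Assumption~\ref{ass:g} holds and $\kappa\le g\le1-\kappa$ for some
$\kappa>0$. Fix the design, and let the $Y_i$ be independent Bernoulli variables
with means $f^*(x_i)$, where $f^*=f_{\beta^*}$ and $\|\beta^*\|\le R$. Form the
posterior from the Bernoulli likelihood and any prior on $\Theta$. Then
\[
 \Ep\|\fPM-f^*\|_n^2\le C_\kappa\Bigl\{
 \Ep\int\|f_\beta-f^*\|_n^2\,\Pi(d\beta\mid\mD)
 +r_n(\Gamma_n)\log^5(3nB)\Bigr\}.
\]
Under Assumption~\ref{ass:x}, the conclusion of Theorem~\ref{thm:pop} holds with
$C_\kappa$ in place of both $1+\delta$ and $C_\delta$.
\end{theorem}

\section{Sharpness}\label{sec:sharp}

\subsection{Sparse priors}
The next theorem determines what contraction alone implies.

\begin{theorem}\label{thm:sparse}
\textup{(i)} Suppose Assumption~\ref{ass:g} holds. Let $\Pi'$ be any distribution
with mean $\bar\beta$. Assume that $|X^\top\beta|\le B$ almost surely, both for
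$\beta\sim\Pi'$ and for $\beta=\beta^*$. Then
\[
 \|f_{\bar\beta}-f_{\beta^*}\|_{P_X}^2\le
 \Bigl(24B\int\|f_\beta-f_{\beta^*}\|_{P_X}^2\,\Pi'(d\beta)\Bigr)^{2/3}.
\]
\textup{(ii)} Let $g(t)=t_+$, $p\ge n$ and $\log p=o(n)$. Let the prior be uniform
on the coordinate vectors $e_1,\dots,e_p$, and let $f^*=f_{e_1}$ in
\eqref{eq:model}. There are covariate laws with independent, identically
distributed, centered coordinates in $[-1,1]$ such that every posterior draw
satisfies $\|f_\beta-f^*\|_{P_X}^2\le(\log p)/n$, whereas
\[
 \|\fPM-f^*\|_{P_X}^2=(1+o_P(1))\Bigl(\frac{\log p}{200\,n}\Bigr)^{2/3}.
\]
\end{theorem}

Thus the dimension in Theorem~\ref{thm:pop} cannot be replaced by the metric
entropy of the support of the prior. For a $k$-dimensional prior whose posterior
has mean squared error $k/n$, part (i) gives $(k/n)^{2/3}$, while
Theorem~\ref{thm:pop} gives $k/n$ up to logarithms.

\subsection{Non-monotone activations}
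If $g$ is even, the effective-spectra posterior is symmetric and $\bPM=0$ for all
data. The consistency statement in \cite[\S3.2.2]{W} therefore needs a further
condition on $g$. Without restrictions on the design, that condition is exactly
monotonicity.

\begin{theorem}\label{thm:nonmono}
Let $g$ be Lipschitz and not monotone, and let $R>0$. There are a two-point
covariate law on $\R$ and $|\beta^*|<R$ with the following property. If
$f^*=f_{\beta^*}$ and the effective-spectra prior is built with $k=1$ and
$|\mD_1|=n$, then
\[
 \int\|f_\beta-f^*\|_{P_X}^2\,\Pi(d\beta\mid\mD)=O_P(1/n),
\]
while $\|\fPM-f^*\|_{P_X}$ converges in probability to a positive constant.
\end{theorem}

\subsection{The remainder and the noise}
For $k$-dimensional priors, the remainder in Theorem~\ref{thm:main} is optimal up
to the power of the logarithm.

\begin{proposition}\label{prop:rem}
Let $g(t)=t_+$ and $A\ge1$. There is $c_A>0$ such that, whenever $n/k$ is an
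integer larger than $1/c_A$, some well-specified problem with $p=k$, $\|x_i\|=1$
and $R=\sqrt k$ and some prior satisfy
\[
 \Ep\|\fPM-f^*\|_n^2\ge A\,\Ep\|\fMA-f^*\|_n^2+c_A\frac kn\log^2\frac nk .
\]
\end{proposition}

\begin{example}[The noise is needed]
Let $g(t)=t_+$, let $k\ge2$, and let the design repeat $e_1,\dots,e_k$ equally
often. Put $h=1/(k-1)$ and $\beta^*=(h,\dots,h)$. Take the uniform prior on the $k$
vectors obtained by changing one coordinate of $\beta^*$ to $-1$. If the responses
contain no noise, the posterior equals the prior and $\bPM=0$. The squared errors
of $\fPM$ and $\fMA$ are then $h^2$ and $h^2/k^2$, however large $n$ is. With
noise, the $k$ candidates are no longer tied, and Theorem~\ref{thm:main} applies.
\end{example}

\section{Discussion}\label{sec:disc}

For a monotone neuron, a posterior can be replaced by its mean at a cost no larger,
up to logarithms, than the complexity \eqref{eq:rn} of the corresponding linear
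problem. Spectral priors aim at rates of this size, so they lose essentially
nothing. Sparse priors aim at faster rates and can lose a power of $n$.

Some questions remain. The best logarithmic exponent in Theorem~\ref{thm:main} lies
between two and five. We have treated a known noise variance, and have not covered
the variance prior or the Poisson responses of \cite{W}. Finally, the result does
not extend as stated to several exchangeable neurons, because their posterior means
coincide.

\appendix

\section{Proof of the Main Results}

Replacing $g(t)$ by $g(-t)$ and $x$ by $-x$ if necessary, we take $g$
nondecreasing. Until \S\ref{app:pop} the design is fixed. Put
\[
 u_i(\beta)=x_i^\top\beta\in[-B,B],\qquad f_i=g(u_i),\qquad
 \mu_i=f^*(x_i),\qquad \ell=\log(3nB).
\]
Let $q\le\dim S$ attain the minimum in $r_n(\Gamma_n)$. Let $Q_1$ project onto $q$
leading eigenvectors of $\Gamma_n$ in $S$, and set
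\begin{equation}\label{eq:d}
 Q_2=P_S-Q_1,\qquad T^2=R^2\sum_i\|Q_2x_i\|^2,\qquad
 m=\lfloor T\rfloor+1,\qquad d=q+m+1 .
\end{equation}
Then $T\le d\le2nr_n(\Gamma_n)\le4n$.

\subsection{Entropy of logarithms of seminorms}
A class of functions \emph{$t$-shatters} a finite set $I$ if there are levels
$(\tau_i)_{i\in I}$ such that, for every $I'\subset I$, some member is at least
$\tau_i+t$ on $I'$ and at most $\tau_i$ on $I\setminus I'$. Let
$\mathrm{vc}(\cdot,t)$ be the largest size of such a set. We use two published
results, in addition to textbook inequalities from \cite{BLM,Ver}.

\begin{itemize}
\item[(F1)] (Talagrand \cite{Tal}; in this form, Cohen and Peng \cite{CP}.) Let $U$
be a subspace of $\R^N$ of dimension at most $d$, and let $0<\gamma<1/2$. There are
weights $\lambda_i\ge0$, at most $Cd\gamma^{-2}\log(2d/\gamma)$ of them nonzero,
such that $\bigl|\sum_i(\lambda_i-1)|w_i|\bigr|\le\gamma\sum_i|w_i|$ for all
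$w\in U$.
\item[(F2)] (Mendelson and Vershynin \cite[Theorem 1]{MV}.) If the functions in
$\mathcal A$ are bounded by one, then
$\log\mN(t,\mathcal A,L_2(\nu))\le C\,\mathrm{vc}(\mathcal A,ct)\log(2/t)$ for
every probability measure $\nu$ and $0<t<1$. Here $c>0$ is absolute.
\end{itemize}

For a subspace $U\subset\R^n$, let $\mC(U)$ be the closed convex cone generated by
the vectors $(|w_i|)_{i\le n}$ with $w\in U$. Put $\Lambda=C_0\ell$, where the
absolute constant $C_0\ge1$ is fixed in Lemma~\ref{lem:test}. Define
\[
 \mL(U)=\bigl\{\bigl(\min\{\Lambda,\log\max(a_i,1)\}\bigr)_{i\le n}:
   a\in\mC(U)\bigr\}\subset[0,\Lambda]^n .
\]

\begin{lemma}\label{lem:ent}
If $\dim U\le d$, then for every probability measure $\nu$ on $\{1,\dots,n\}$ and
$0<t<\Lambda$,
\[
 \log\mN(t,\mL(U),L_2(\nu))\le Cd(1+t^{-2})\log^2(2d\Lambda/t).
\]
\end{lemma}

\begin{proof}
Suppose $\mL(U)$ $t$-shatters $I$ with levels $\tau_i$, where $t\le1$. Necessarily
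$0\le\tau_i\le\Lambda-t$. Hence, for every $I'\subset I$, there is $a\in\mC(U)$
such that $z_i=e^{-\tau_i}a_i$ is at least $1+t$ on $I'$ and at most $1$ on
$I\setminus I'$.

Apply (F1) with $\gamma=t/8$ to $\{(e^{-\tau_i}w_i)_{i\in I}:w\in U\}$. For either
sign put $\alpha_i^\pm=\pm(\lambda_i-1)-\gamma$. The inequality
$\sum_{i\in I}\alpha_i^\pm z_i\le0$ holds for the generators of the cone, and
therefore for all its elements. Choosing $I'=\{i:\alpha_i^\pm>0\}$ gives
\[
 \sum_{i\in I}\alpha_i^\pm+t\sum_{i\in I}(\alpha_i^\pm)_+\le0 .
\]
Adding these two inequalities yields
\[
 t\sum_{i\in I}(|\lambda_i-1|-\gamma)_+\le2\gamma|I|=t|I|/4 .
\]
Each zero weight contributes at least $7t/8$ to the left side. So more than half of
the weights are nonzero, and $|I|\le Cdt^{-2}\log(16d/t)$. Since $\mathrm{vc}$ is
nonincreasing in $t$, (F2) applied to $\mL(U)/\Lambda$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:mult}
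Let $\xi$ be standard Gaussian, or have independent centered coordinates in
$[-1,1]$. Fix $U$ with $\dim U\le d$, and fix $(2/\delta)$-Lipschitz functions
$\phi_i:[-B,B]\to[-2B,2B]$. Let $(\beta,L)\in\Theta\times\mL(U)$ be random, with
arbitrary dependence on $\xi$, and put $\phi=(\phi_i(u_i(\beta)))_{i\le n}$. Then
\[
 \Ep\sum_i\xi_i\phi_i(u_i(\beta))L_i\le
 C_\delta\ell^2\sqrt d\,\bigl\{(\Ep\|\phi\|^2)^{1/2}+\sqrt d\bigr\}.
\]
\end{lemma}

Constant vectors $L$ with entries in $[0,\Lambda]$ are covered by taking $U$ to be
the span of $(1,\dots,1)$.

\begin{proof}
The set $u(Q_1\Theta)$ lies in a $q$-dimensional ball of radius $B\sqrt n$. The set
$u(Q_2\Theta)$ has Gaussian width at most $T$. The volume bound and Sudakov's
inequality give
\[
 \log\mN(s,u(\Theta))\le q\log(1+CB\sqrt n/s)+CT^2/s^2 .
\]
For $r\ge\sqrt d$, let $\mathcal P_r$ consist of zero and all coordinatewise
products $\phi L$ with $\|\phi\|\le r$. Let $n^{-1/2}\le t\le\Lambda$. First cover
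the admissible vectors $\phi$ at radius $rt/(2\Lambda)$, using admissible centers.
For each nonzero center $\phi^0$, cover $\mL(U)$ at radius $t/2$ in $L_2(\nu)$,
where $\nu_i\propto(\phi_i^0)^2$. The products of the centers, together with zero,
form an $rt$-net. Since $T^2/r^2\le d\le4n$, Lemma~\ref{lem:ent} gives
\[
 \log\mN(rt,\mathcal P_r)\le C_\delta d\ell^2(1+t^{-2}).
\]
Put $Z_r=r^{-1}\sup_{z\in\mathcal P_r}\xi^\top z$. Dudley's bound, stopped at
radius $r/\sqrt n$, yields
\[
 \Ep Z_r\le C+C_\delta\ell\sqrt d\int_{n^{-1/2}}^\Lambda(1+t^{-1})\,dt
 \le C_\delta\ell^2\sqrt d .
\]
The variable $Z_r$ is a convex $\Lambda$-Lipschitz function of $\xi$. By the
Gaussian or the convex Poincar\'e inequality, its variance is at most $C\Lambda^2$.

Let $Z$ be the maximum of $Z_r$ over $r=2^a\sqrt d$, $a=0,1,\dots$, up to the first
value exceeding $2B\sqrt n$. There are at most $C\ell$ such radii, so
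$\Ep Z^2\le C_\delta d\ell^4$. Taking the smallest of these radii that is at least
$\|\phi\|$, we get $\xi^\top(\phi L)\le Z(2\|\phi\|+\sqrt d)$. The Cauchy--Schwarz
inequality finishes the proof.
\end{proof}

\subsection{The test function}
Let $\nu_0$ be a nonzero finite measure on $\Theta$. For $y\in\R^n$, let $\Pi_y$ be
the probability measure proportional to $\exp(\sum_iy_if_i)\,\nu_0$, and write
$\av{\cdot}$ for its expectation. For bounded $\psi$,
\begin{equation}\label{eq:cov}
 \partial_i\av\psi=\av{\psi f_i}-\av\psi\av{f_i},
 \qquad \partial_i=\partial/\partial y_i .
\end{equation}
The errors of the two predictors are
\[
 h_i(y)=g(\av{u_i})-\mu_i,\qquad b_i(y)=\av{f_i}-\mu_i .
\]
Both lie in $[-2B,2B]$. Both are nondecreasing in $y_i$ by \eqref{eq:cov}, because
two nondecreasing functions of $u_i$ have nonnegative covariance.

\begin{lemma}\label{lem:test}
Let $\xi$ be as in Lemma~\ref{lem:mult}, let $Y$ be a random vector on the same
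space, and put $H^2=\Ep\|h(Y)\|^2$. There are a set $\Theta_0\subset\Theta$, a
nonnegative vector $\zeta$ and a bounded Lipschitz map $F:\R^n\to\R^n$, all
nonrandom, with the following properties. First,
\begin{gather}
 \Ep\,\Pi_Y(\Theta_0^c)\le2ne^{-3\ell},\qquad
 \|\zeta\|\le C\ell\sqrt d,\label{eq:small}\\
 \Ep\,\xi^\top F(Y)\le C_\delta(\ell^{5/2}\sqrt d\,H+\ell^3d).\label{eq:upper}
\end{gather}
Second, let $\Omega=\{y:\Pi_y(\Theta_0^c)<1/(4nB)\}$. For every $i$, every value of
the other coordinates and almost every $y_i$,
\begin{equation}\label{eq:lower}
 \partial_iF_i\ge(1+\delta)^{-2}h_i^2-|h_i|(|b_i|+\zeta_i)
   -32B^2\mathbf 1_{\Omega^c}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: reduction of the dimension.}
Let $G$ be an $m\times p$ matrix of independent $N(0,1/m)$ entries, independent of
$Y$. Put
\[
 v_i(\beta)=x_i^\top Q_1\beta+(GQ_2x_i)^\top(GQ_2\beta),\qquad
 \eta_i=C\ell R\|Q_2x_i\|/\sqrt m .
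\]
For given $G$, the vectors $v(\beta)$ lie in a subspace of dimension at most $q+m$.
For fixed $\beta$, the difference $v_i-u_i$ is an average of $m$ independent
centered variables with subexponential norm at most $CR\|Q_2x_i\|$. By Bernstein's
inequality, $\Pr(|v_i-u_i|>\eta_i)\le2e^{-3\ell}$ if the constant in $\eta_i$ is
large enough. Let
\[
 \Theta_0=\{\beta:|v_i(\beta)-u_i(\beta)|\le\eta_i\text{ for all }i\}.
\]
By Fubini's theorem, we can fix $G$ so that the first bound in \eqref{eq:small}
holds. Set $\zeta_i=2\eta_i+3/n$. The second bound follows from $T^2/m\le d$.

\emph{Step 2: construction.}
Let $s_0=0$ and $s_j=(1+\delta)^{j-1}/n$ for $j\ge1$. Let $J\le C_\delta\ell$ be
the first index with $s_J\ge2B$. For $1\le j\le J$, let $\omega_j$ be the tent
function that vanishes outside $(s_{j-1},s_{j+1})$ and has peak
$\omega_j(s_j)=s_j$. These functions are $(2/\delta)$-Lipschitz. For $t\le2B$,
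\begin{equation}\label{eq:tent}
 \sum_j\omega_j(t)=t_+,\qquad
 \omega_j(t)>0\ \Longrightarrow\ t>s_{j-1}\ge(1+\delta)^{-2}t-1/n .
\end{equation}
Let $c_{ij}$ be the smallest $c\in[-B,B]$ with $g(c)\ge\mu_i+s_{j-1}$, or $B$ if
there is none. Define
\begin{gather*}
 w_{ij}(\beta)=(v_i(\beta)-c_{ij}+\eta_i+2/n)\,\mathbf 1_{\Theta_0}(\beta),\\
 a_{ij}(y)=\frac n2\bigl(\av{|w_{ij}|}+|\av{w_{ij}}|\bigr),\qquad
 L_{ij}(y)=\log\max(a_{ij},1).
\end{gather*}
For each $j$, the vectors $(w_{ij}(\beta))_i$ lie in a fixed subspace $U_j$ of
dimension at most $d$, and so does their average. Hence $(a_{ij})_i\in\mC(U_j)$.
Since $|w_{ij}|\le C\ell B$, we can fix $C_0$ so that $L_{ij}\le\Lambda$ always.
Then $(L_{ij})_i\in\mL(U_j)$. By \eqref{eq:cov}, $L_{ij}$ is $4B$-Lipschitz in each
coordinate of $y$. Put
\[
 F_i^+=\sum_{j=1}^J\omega_j(h_i)L_{ij}+\frac\Lambda\delta(h_i)_+ .
\]

\emph{Step 3: correlation with the noise.}
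Apply Lemma~\ref{lem:mult} to each of the $J+1$ terms, at the point
$\av\beta\in\Theta$. By \eqref{eq:tent}, $\sum_j\omega_j(h_i)^2\le h_i^2$, so
\[
 \sum_j\Bigl(\Ep\sum_i\omega_j(h_i)^2\Bigr)^{1/2}\le\sqrt J\,H .
\]
This proves \eqref{eq:upper} for $F^+$.

\emph{Step 4: the derivative.}
On each interval $(s_j,s_{j+1})$ at most one tent decreases, with slope
$-1/\delta$. Thus, for frozen $L_{ij}\in[0,\Lambda]$, the expression $F_i^+$ is
nondecreasing in $h_i$. Since $h_i$ is nondecreasing in $y_i$, the product rule
gives, for almost every $y_i$,
\begin{equation}\label{eq:prod}
 \partial_iF_i^+\ge\sum_j\omega_j(h_i)\,\partial_iL_{ij}.
\end{equation}

Suppose that $y\in\Omega$ and $\omega_j(h_i)>0$. Then $\av{u_i}\ge c_{ij}$ and
$g(c_{ij})\ge\mu_i+s_{j-1}$. On $\Theta_0$,
\begin{equation}\label{eq:w}
 u_i-c_{ij}+2/n\le w_{ij}\le u_i-c_{ij}+2\eta_i+2/n .
\end{equation}
The left inequality gives $\av{w_{ij}}\ge2/n-4B\,\Pi_y(\Theta_0^c)>1/n$.
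Consequently $L_{ij}=\log(n\av{(w_{ij})_+})$ in a neighborhood of $y$. By the right
inequality and Assumption~\ref{ass:g}, wherever $w_{ij}>0$ we have
$f_i\ge\mu_i+s_{j-1}-2\eta_i-2/n$. Using \eqref{eq:cov} and \eqref{eq:tent},
\[
 \partial_iL_{ij}=\frac{\av{(w_{ij})_+f_i}}{\av{(w_{ij})_+}}-\av{f_i}
 \ge(1+\delta)^{-2}h_i-b_i-\zeta_i .
\]
For $y\notin\Omega$ we use $\partial_iL_{ij}\ge-4B$ instead. In both cases,
\eqref{eq:prod} gives
\[
 \partial_iF_i^+\ge(h_i)_+\{(1+\delta)^{-2}h_i-b_i-\zeta_i\}
   -16B^2\mathbf 1_{\Omega^c}.
\]

\emph{Step 5: negative errors.}
Replace $g(t)$ by $-g(-t)$, and replace $(x_i,\mu,y,\xi)$ by their negatives. This
leaves the measure $\Pi_y$ and the set $\Theta_0$ unchanged, and reverses the signs
of $h$ and $b$. Let $F^-$ be the map that Step~2 constructs for the reflected
problem. Then $F(y)=F^+(y)-F^-(-y)$ satisfies \eqref{eq:upper} and
\eqref{eq:lower}.
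\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Take $\nu_0=\exp(-\sum_if_i^2/2)\,\Pi$ and $Y=\mu+\xi$, so that $\Pi_Y$ is the
posterior. Put $M^2=\Ep\|b(Y)\|^2$. By \eqref{eq:small} and Markov's inequality,
\[
 32nB^2\,\Pr(Y\notin\Omega)\le256\,n^3B^3e^{-3\ell}\le10 .
\]
Stein's identity states that $\Ep\sum_i\partial_iF_i(Y)=\Ep\,\xi^\top F(Y)$.
Combining it with \eqref{eq:upper}, \eqref{eq:lower} and the Cauchy--Schwarz
inequality gives
\[
 (1+\delta)^{-2}H^2\le H\bigl(M+C_\delta\ell^{5/2}\sqrt d\bigr)+C_\delta\ell^3d .
\]
Therefore $H\le(1+\delta)^2M+C_\delta\ell^{5/2}\sqrt d$, and
$H^2\le(1+\delta)^5M^2+C_\delta\ell^5d$. Divide by $n$, use
$d\le2nr_n(\Gamma_n)$, and replace $\delta$ by $\delta/31$. \qed

\subsection{Proof of Theorem~\ref{thm:pop} and Corollary~\ref{cor:es}}
\label{app:pop}
Put $\Gamma=P_S\Sigma P_S$, $\ell_0=\log(3nKR)$ and $\Delta_\beta=f_\beta-f^*$. By
Ky Fan's principle, each tail sum of the eigenvalues of $\Gamma_n$ has expectation
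at most the corresponding sum for $\Gamma$. Hence
$\Ep\,r_n(\Gamma_n)^2\le2r_n(\Gamma)^2$. Assumption~\ref{ass:x} gives
$\Ep\,\ell^{10}\le C\ell_0^{10}$, and so
\begin{equation}\label{eq:rem}
 \Ep[r_n(\Gamma_n)\ell^5]\le C\varrho_n .
\end{equation}

\begin{lemma}\label{lem:iso}
For every random $\beta\in\Theta$, which may depend on the data,
\[
 \Ep\|\Delta_\beta\|_{P_X}^2\le(1+\delta)\Ep\|\Delta_\beta\|_n^2
   +C_\delta\varrho_n .
\]
The same holds with the two norms interchanged.
\end{lemma}

\begin{proof}
In this proof, define $q,Q_1,Q_2,m,d$ as in \eqref{eq:d} from $\Gamma$, with
$T^2=nR^2\Ep\|Q_2X\|^2$. Let $G$ be a Gaussian matrix as in Step~1, independent of
the data and of $\beta$. Put $A=Q_1+Q_2G^\top GQ_2$. For $\theta\in\R^p$, let
$\widetilde\Delta_\theta$ be $\Delta_\theta$ clipped to $[-B_0,B_0]$, where
$B_0=4KR\ell_0$. Then
\[
 |\widetilde\Delta_{A\beta}(x)-\Delta_\beta(x)|
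 \le|x^\top(A\beta-\beta)|+(2R\|x\|-B_0)_+ .
\]
The first term has mean square at most $2R^2\|Q_2x\|^2/m$ over $G$. The second has
mean square at most $C/n$ over $x\sim P_X$. In either norm, the approximation error
therefore has expected square at most $Cd/n$.

Now fix $G$, and let $\theta$ range over the column space of $A$. Each value
$\widetilde\Delta_\theta(x)$ is a monotone function of $x^\top\theta$, so this
class shatters at most $d$ points at any scale. By (F2), it has a $(B_0/n)$-net in
$\|\cdot\|_n$ of log-cardinality at most $Cd\log(2n)$. Symmetrization with an
independent sample and independent signs $\sigma_i$ bounds both
\[
 \Ep\sup_\theta\bigl\{\|\widetilde\Delta_\theta\|_{P_X}^2
   -(1+\delta)\|\widetilde\Delta_\theta\|_n^2\bigr\}
\]
and its counterpart with the norms interchanged by
\[
 \frac1n\,\Ep\sup_\theta\sum_i\{(2+\delta)\sigma_i-\delta\}\,
   \widetilde\Delta_\theta(x_i)^2 .
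\]
For fixed $\theta$ and design, Hoeffding's lemma shows that the sum has moment
generating function at most one at $\delta/(5B_0^2)$. Taking the maximum over the
net bounds the last display by $C_\delta B_0^2d\log(2n)/n\le C_\delta\varrho_n$.
Combine this with the approximation error, using
$(a+b)^2\le(1+\delta)a^2+C_\delta b^2$, and rescale $\delta$.
\end{proof}

For Theorem~\ref{thm:pop}, apply Lemma~\ref{lem:iso} to $\bPM$, and then apply
Theorem~\ref{thm:main} and \eqref{eq:rem}. Jensen's inequality bounds
$\|\fMA-f^*\|_n^2$ by $\int\|\Delta_\beta\|_n^2\,\Pi(d\beta\mid\mD)$. Finally,
apply the interchanged form of Lemma~\ref{lem:iso} to a posterior draw, and rescale
$\delta$.

For Corollary~\ref{cor:es}, let $V(\beta)=\xi^\top(f-\mu)-\|f-\mu\|^2/2$, where
$f=(f_i(\beta))_i$. Put $W^2=\Ep\av{\|f-\mu\|^2}$. The Kullback--Leibler divergence
of the posterior from the prior is nonnegative, so $\av V\ge\log\int e^V\,d\Pi$.
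Restrict the integral to $\|\beta-\beta^*\|_\Sigma\le\varepsilon_n$ and use
Jensen's inequality. This gives $\Ep\av V\ge-(c+\frac12)n\varepsilon_n^2$.

On the other hand, apply Lemma~\ref{lem:mult} conditionally on the design, with a
posterior draw and $L=(1,\dots,1)$. Together with \eqref{eq:rem}, it gives
$\Ep\av{\xi^\top(f-\mu)}\le W^2/4+Cn\varrho_n$. Thus
$W^2/n\le(4c+2)\varepsilon_n^2+C\varrho_n$. Theorem~\ref{thm:main}, Jensen's
inequality and Lemma~\ref{lem:iso} complete the proof. \qed

\section{Proof for Binary Responses}

We prove Theorem~\ref{thm:bin}. Apply Lemma~\ref{lem:test} with $\delta=1$ to the
activation $\log\{g/(1-g)\}$, and let $\mu_i$ be the true log-odds. This activation
is monotone, bounded by $\log(1/\kappa)$ and $C_\kappa$-Lipschitz. Rescaling the
covariates makes it $1$-Lipschitz, at the cost of factors depending only on
$\kappa$ in $B$ and $r_n$. With $\nu_0=\prod_i\{1-f_\beta(x_i)\}\,\Pi$, the measure
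$\Pi_Y$ is the Bernoulli posterior. The errors $h$ and $b$ are now on the log-odds
scale.

Put $\xi=Y-\Ep Y$ and $\sigma_i^2=\operatorname{Var}Y_i\in[\kappa/2,1/4]$. Let
$Y^{(i)}$ be $Y$ with its $i$th coordinate replaced by an independent uniform
variable on $[0,1]$. For every Lipschitz $\psi$,
\begin{equation}\label{eq:bern}
 \Ep\,\xi_i\psi(Y)=\sigma_i^2\,\Ep\,\partial_i\psi(Y^{(i)}).
\end{equation}
We need three comparisons between $Y^{(i)}$ and $Y$:
\begin{gather*}
 \Ep\,h_i(Y)^2\le2\,\Ep\,h_i(Y^{(i)})^2+C_\kappa\Ep\,\partial_ih_i(Y^{(i)}),\\
 \Ep\,b_i(Y^{(i)})^2\le\kappa^{-1}\Ep\,b_i(Y)^2,\qquad
 \Pi_{Y^{(i)}}(\Theta_0^c)\le\kappa^{-2}\,\Pi_Y(\Theta_0^c).
\end{gather*}
The first holds because $h_i$ is monotone in $y_i$, and its increment
$\int_0^1\partial_ih_i\,dy_i$ is at most $C_\kappa$. The second holds because $b_i$
lies between its values at $y_i=0$ and $y_i=1$, each of which has probability at
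least $\kappa$. The third follows from $|f_i|\le\log(1/\kappa)$.

By \eqref{eq:lower},
\[
 \partial_i(F_i+h_i)\ge\tfrac18h_i^2+\partial_ih_i-4b_i^2-4\zeta_i^2
   -32B^2\mathbf 1_{\Omega^c}.
\]
Use \eqref{eq:bern} with $\psi=F_i+h_i$ and sum over $i$. The three comparisons and
\eqref{eq:small} give
\[
 H^2\le C_\kappa\bigl\{\Ep\|b(Y)\|^2+\ell^2d
   +\bigl(\Ep\,\xi^\top(F+h)(Y)\bigr)_+\bigr\}.
\]
By \eqref{eq:upper} and Lemma~\ref{lem:mult}, the last term is at most
$C(\ell^{5/2}\sqrt d\,H+\ell^3d)$. Hence
$H^2\le C_\kappa(\Ep\|b(Y)\|^2+\ell^5d)$. Now
$b_i^2\le\av{(f_i-\mu_i)^2}$, and the log-odds map is bi-Lipschitz on
$[\kappa,1-\kappa]$. This proves the fixed-design bound. The passage to
$\|\cdot\|_{P_X}$ in \S\ref{app:pop} does not use the law of the responses, so it
applies unchanged. \qed

\section{Proof of the Sharpness Results}

\subsection{Proof of Theorem~\ref{thm:sparse}}
(i) Fix $x$. Put $u=x^\top\beta$, $\bar u=x^\top\bar\beta$ and
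$h=g(\bar u)-f_{\beta^*}(x)$. By reflection, assume that $g$ is nondecreasing and
$0<h\le2B$. Let $\pi=\Pi'(u>\bar u-h/2)$. Since $u-\bar u$ has mean zero,
$0\le2B\pi-(1-\pi)h/2$, and so $\pi\ge h/(6B)$. On this event,
$g(u)-f_{\beta^*}(x)\ge h/2$. Therefore
\[
 |h|^3\le24B\int\{f_\beta(x)-f_{\beta^*}(x)\}^2\,\Pi'(d\beta).
\]
Integrate over $x$ and use $\Ep h^2\le(\Ep|h|^3)^{2/3}$.

(ii) Define $h$ by $nh^3=(\log p)/200$, so that $h\to0$. Let each coordinate of $X$
equal $-1$ with probability $h/(1+h)$ and $h$ otherwise. The coordinates have mean
zero and variance $h$. For every $j$,
$\|f_{e_j}-f^*\|_{P_X}^2\le2h^3\le(\log p)/n$.

Let $I_j=\{i:x_{ij}=-1\}$. Up to a term common to all $j$, the log-likelihood of
$e_j$ is
\[
 V_j=\sum_{i\in I_j}(h^2/2-hY_i).
\]
Since $f^*(x_i)\in\{0,h\}$, we have
$|V_j|\le|I_j|h^2/2+h|\sum_{i\in I_j}\xi_i|$. With probability at least
$1-pe^{-nh/3}-2/p$, which tends to one, all $j$ satisfy
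\[
 |I_j|\le2nh,\qquad\Bigl|\sum_{i\in I_j}\xi_i\Bigr|\le2\sqrt{|I_j|\log p}.
\]
On that event, $|V_j|\le nh^3+\sqrt{8nh^3\log p}\le\frac14\log p$. Every posterior
weight is then at most $p^{-1/2}$. These weights are the coordinates of $\bPM$, so
\[
 \|\fPM\|_{P_X}^2\le h\|\bPM\|^2\le hn^{-1/2}=o(h^2).
\]
Since $\|f^*\|_{P_X}^2=h^2/(1+h)$, the claim follows. \qed

\subsection{Proof of Theorem~\ref{thm:nonmono}}
We first find $\rho>0$ such that $g([-\rho,\rho])$ extends beyond the interval
between $g(-\rho)$ and $g(\rho)$. If there were no such $\rho$, then
$\max\{g(\rho),g(-\rho)\}$ would be nondecreasing in $\rho$, and the minimum would
be nonincreasing. By continuity, $g(\rho)-g(-\rho)$ could not change sign, and $g$
would be monotone.

A Lipschitz function maps the set where its derivative is zero or undefined to a
null set. We can therefore choose a level $t\in g([-\rho,\rho])$, strictly above or
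strictly below both $g(\pm\rho)$, such that $g'$ exists and is nonzero on
\[
 \mZ=\{z\in[-\rho,\rho]:g(z)=t\}.
\]
This set is compact and discrete, hence finite. The function $g-t$ changes sign at
each of its points, so $|\mZ|$ is even and positive. Also,
$|g(u)-t|\ge c\operatorname{dist}(u,\mZ)$ on $[-\rho,\rho]$ for some $c>0$.

Put $a=\rho/R$. Let $X=a$ with probability $\vartheta\in(0,1)$ and $X=0$ otherwise,
and choose $a\beta^*\in\mZ$. The prior density of $u=a\beta$ is proportional to
$e^{-\widehat\tau u^2}$ on $[-\rho,\rho]$, where $\widehat\tau$ converges in
probability to $\tau=1/\{a^4\vartheta(1-\vartheta)\}$. If $N$ covariates in $\mD_2$
are nonzero, the likelihood is proportional to
\[
 \exp\bigl[-\tfrac12\{\sqrt N(g(u)-t)-Z\}^2\bigr],\qquad Z\sim N(0,1).
\]
Split the interval according to the nearest $z\in\mZ$, and substitute
$u=z+s/\sqrt N$. For fixed $Z$, the lower bound on $|g-t|$ permits dominated
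convergence. It follows that the posterior mean of $(g(u)-t)^2$ is $O_P(1/n)$, and
that $a\bPM$ converges in probability to
\[
 \bar z(\tau)=\frac{\sum_{z\in\mZ}z\,e^{-\tau z^2}/|g'(z)|}
                   {\sum_{z\in\mZ}e^{-\tau z^2}/|g'(z)|}.
\]

It remains to choose $\vartheta$ with $\bar z(\tau)\notin\mZ$. If this were
impossible, continuity would give $\bar z(\tau)=z_0\in\mZ$ for all $\tau\ge4/a^4$.
Then
\[
 \sum_{z\in\mZ\setminus\{z_0\}}\frac{z-z_0}{|g'(z)|}\,e^{-\tau z^2}=0
 \qquad\text{for all such }\tau .
\]
Exponentials with distinct rates are linearly independent. Hence
$\mZ\setminus\{z_0\}$ splits into pairs $\{z,-z\}$, and $|\mZ|$ is odd. This is a
contradiction. \qed

\subsection{Proof of Proposition~\ref{prop:rem}}
Repeat each $e_j$ exactly $N=n/k$ times. For a small constant $a>0$, put
$\theta=a\log N$, $h=\theta/\sqrt N$ and $\beta^*=(h,\dots,h)$. Take $N$ so large
that $h\le N^{-1/3}$. Under the prior, let the coordinates be independent with
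values in $\{-1,h\}$ and odds $he^{\theta^2/2}$ in favor of $-1$.

The posterior odds for one coordinate are $O=he^{\theta Z}$ with $Z\sim N(0,1)$.
Its posterior mean is $(h-O)/(1+O)$, which is nonpositive when $Z\ge0$. The risk of
$\fPM$ is therefore at least $h^2/2$. The risk of $\fMA$ is
\[
 h^2\,\Ep\Bigl(\frac{O}{1+O}\Bigr)^2
 \le h^2\bigl\{N^{-1/3}+\Pr(Z>1/(6a))\bigr\}\le\frac{h^2}{4A},
\]
once $a$ is small and $N$ is large in terms of $A$. The claim follows from
$h^2=a^2(k/n)\log^2(n/k)$. \qed

\end{document}
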